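\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{Rough initial controls and second order optimality\\
in the exact penalty DCA for optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The boosted steering exact penalty DCA for optimal control problems is only known to produce critical points. We ask
whether a single initial control can guarantee more for all problems at once, and describe all such controls. For
nonlinear problems that are smooth in the control, the pointwise limits of bounded exact runs always satisfy the
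Legendre--Clebsch condition almost everywhere if and only if the initial control is rough, that is, it solves no
nondegenerate $C^1$ equation on a set of times of positive measure. Almost every Brownian path is rough. For linear
systems with a smooth convex cost and the nonconvex constraint $|u|=1$, convergence of the trajectories always forces
convergence of the cost to the global infimum if and only if the initial control is not Lipschitz on any set of
positive measure. When the zero control solves the relaxed problem, neither smoothness nor convergence has to be
assumed: from one explicit initial control the cost approaches the infimum at the rate $O(k^{-1}\log k)$. This rate is
sharp up to logarithmic factors.
\end{abstract}

\section{Introduction}

Dolgopolik \cite{D} extended the DCA (Difference-of-Convex functions Algorithm) to constrained nonsmooth optimal control
problems. His method, B-STEP-DCA, minimises convex majorants of an exact penalty function, and under suitable
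assumptions its limit points are generalised critical points \cite[Thm.~4]{D}. Criticality is a first order property. A
critical control may even minimise the Hamiltonian that an optimal control has to maximise. The convergence theory of
\cite{D} does not distinguish between initial guesses, although in the experiment reported there a better guess gave a
better answer. First order conclusions are also the subject of the work of Natemeyer and Wachsmuth \cite{NW} on the
proximal gradient method, Scagliotti \cite{Sc} on gradient flows, and Khanh et al.\ \cite{KK} on the DCA in Hilbert
spaces.

In finite dimensions, saddle points are avoided by starting at random. Lee et al.\ \cite{Lee} and Panageas and Piliouras
\cite{PP} proved that gradient-type methods reach a strict saddle point only from a null set of initial points. Khamaru
and Wainwright \cite{KW} treated DC objectives, and Mu\c{s}at and Boumal \cite{MB} treated line search. The null set
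depends on the problem, and it has to, since every point is a saddle point of some function.

This paper shows that optimal control is different: \emph{there are initial controls that enforce the Legendre--Clebsch
condition for all problems simultaneously}, and they can be characterised exactly (Theorems~\ref{th:main} and
\ref{th:converse}). The reason is that the values of the control at different times interact only through the state and
the costate, which are Lipschitz in time. Hence the initial values that are attracted to a saddle point of the
Hamiltonian lie on hypersurfaces that move regularly with time, and an irregular control cannot follow them. For linear
systems with controls of constant magnitude the same mechanism gives global optimality, again with an exact
characterisation (Theorem~\ref{th:global}), and a rate of convergence that is valid even when no optimal control exists
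(Theorem~\ref{th:rate}).

The closest earlier work is that of Gassiat and Suciu \cite{GS}, who proposed irregular initialisation for the gradient
flow of a terminal cost of a driftless bracket-generating system. They start from white noise, show that no saddle point
lies at a finite $L^2$ distance from it, and prove convergence to a minimum in the step-2 nilpotent case. Their
Hamiltonian is affine in the control, so the Legendre--Clebsch condition plays no role. Our initial controls are bounded
functions, saddle points may be arbitrarily close to them, and the limit may be smooth, so the saddle points have to be
excluded dynamically. We know of no earlier characterisation of this kind. Related ideas are the use of initial data
without flat parts for a scalar nonlocal equation by Hilhorst et al.\ \cite{HMNW}, and the theorem of Chizat and Bach
\cite{CB} that a well spread Wasserstein gradient flow can converge only to a global minimum. Our proofs use indefinite
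quadratic forms in the manner of Lewowicz \cite{Lew}, and a discrete substitute for the M\"obius structure of phase
oscillators described by Marvel et al.\ \cite{MMS}.

Section~\ref{s:problem} recalls the problem and the method, and Section~\ref{s:opt} rewrites one iteration pointwise in
time. Rough controls are introduced in Section~\ref{s:rough}. Section~\ref{s:conv} contains the results on the
Legendre--Clebsch condition, and Section~\ref{s:sphere} those on controls of constant magnitude.

\section{Problem formulation}\label{s:problem}

Put $X=W^{1,\infty}([0,T];\mathbb R^n)\times L^\infty([0,T];\mathbb R^m)$ and $X_0=\{z=(x,u)\in X \mid x(0)=x^0\}$.
Until Section~\ref{s:sphere} we study the problem
\[
\begin{gathered}
 \underset{(x,u)\in X_0}{\text{minimise}}\ \int_0^T F_0(x,u,t)\,dt+f_0(x(T))
 \quad\text{subject to}\quad \dot x^{(i)}=F_i(x,u,t),\ \ 1\le i\le n,\\
 f_i(x(T))\le0,\ i\in\mathcal I,\qquad f_j(x(T))=0,\ j\in\mathcal E,\qquad \Xi_l(x(t),t)\le0,\ l\in\mathcal M,
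\end{gathered}\tag{$\mathcal P$}
\]
with finite index sets and given decompositions $F_i=G_i-H_i$, $f_i=g_i-h_i$, $\Xi_l=\Xi_l^+-\Xi_l^-$.

\begin{assumption}\label{a:data}
The functions $G_i,H_i,g_i,h_i,\Xi_l^\pm$ are continuous, and convex for fixed $t$. For $0\le i\le n$ the gradients
$\nabla_uG_i$, $\nabla_uH_i$ exist and are continuously differentiable in $(x,u,t)$. The functions $G_0,H_0$ are strongly
convex in $(x,u)$ with modulus $\mu>0$.
\end{assumption}

Terms that do not involve $u$ may thus be nonsmooth. Strong convexity can be arranged by adding $\frac\mu2|z|^2$ to both
$G_0$ and $H_0$.

We now recall B-STEP-DCA \cite[Sect.~4]{D}. Let $z_k=(x_k,u_k)$ be the current iterate. For a convex function $K$, let
$K^{[k]}$ be its linearisation at $z_k$, formed with a subgradient that is measurable in $t$. Define
\begin{align*}
 \Gamma_k(z)={}&\sum_{i=1}^n\int_0^T\max\{\dot x^{(i)}+H_i-G_i^{[k]},\,-\dot x^{(i)}+G_i-H_i^{[k]}\}\,dt
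 +\sum_{l\in\mathcal M}\int_0^T\max\{0,\Xi_l^+-(\Xi_l^-)^{[k]}\}\,dt\\
 &+\sum_{i\in\mathcal I}\max\{0,g_i-h_i^{[k]}\}+\sum_{j\in\mathcal E}\max\{g_j-h_j^{[k]},h_j-g_j^{[k]}\},\\
 Q_{k,c}(z)={}&\int_0^T(G_0-H_0^{[k]})\,dt+g_0-h_0^{[k]}+c\,\Gamma_k(z).
\end{align*}
Omitting the superscripts $[k]$ turns $Q_{k,c}$ into the $L_1$ penalty function $\Phi_c$. An iteration selects
$c_{k+1}\ge c_k$ by the steering rules, finds a minimiser $\tilde z_k=(\tilde x_k,\tilde u_k)$ of $Q_{k,c_{k+1}}$ on
$X_0$, and sets
\begin{equation}\label{e:step}
 z_{k+1}=\tilde z_k+\alpha_k(\tilde z_k-z_k),\qquad\alpha_k\ge0.
\end{equation}
The line search ensures $\Phi_{c_{k+1}}(z_{k+1})\le\Phi_{c_{k+1}}(\tilde z_k)+\nu_k$, where $\nu_k>0$ is a tolerance. We
need only one more fact, which is immediate from Steps 1 and 4 of the method: if $z_k$ is feasible and the minimiser of
$Q_{k,c_k}$ satisfies $\Gamma_k\le\varepsilon_\varphi$, then $c_{k+1}=c_k$. Here $\varepsilon_\varphi>0$ is the
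infeasibility tolerance.

\emph{Throughout the paper the subproblems are assumed to be solved exactly, and the stopping test is switched off.}

\begin{assumption}\label{a:run}
The sequence $\{z_k\}$ is bounded in $X$, $c_*:=\lim c_k<\infty$, and $\sum\nu_k<\infty$. Moreover,
\[
 \sup_k\frac{\alpha_k}{1+\alpha_k}<\frac\mu\Lambda,\qquad
 \Lambda:=\max_{D\times[0,T]}\Big\|\nabla^2_{uu}\Big(G_0+c_*\sum_{i=1}^n(G_i+H_i)\Big)\Big\|,
\]
where $D\subset\mathbb R^{n+m}$ is a closed ball containing the values of all iterates.
\end{assumption}

Boundedness and summability hypotheses of this type are used in \cite[Thms.~4 and 5]{D}. The last condition is void for
the method without line search ($\alpha_k\equiv0$).

\section{Optimality conditions for the convex subproblems}\label{s:opt}

The Hamiltonian of $(\mathcal P)$ is $\mathcal H(x,u,\psi,t)=\sum_{i=1}^n\psi^{(i)}F_i-F_0$, and the
\emph{Legendre--Clebsch condition} is the inequality $\nabla^2_{uu}\mathcal H\preceq0$. One has
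$\mathcal H=\mathcal B_c-\mathcal A_c$, where
\[
 \mathcal A_c=G_0+\sum_{i=1}^n\Big(\frac{c+\psi^{(i)}}2H_i+\frac{c-\psi^{(i)}}2G_i\Big),\qquad
 \mathcal B_c=H_0+\sum_{i=1}^n\Big(\frac{c+\psi^{(i)}}2G_i+\frac{c-\psi^{(i)}}2H_i\Big).
\]
For $\psi\in[-c,c]^n$ both functions are strongly convex in $z$ with modulus $\mu$. The next lemma says that at each
time the method makes one DCA step for this decomposition of $-\mathcal H$.

\begin{lemma}\label{l:costate}
Under Assumptions~\ref{a:data} and \ref{a:run} one has $z_{k+1}(t)-z_k(t)\to0$ for a.e.\ $t$. There exist costates
$\psi_k\colon[0,T]\to[-c_{k+1},c_{k+1}]^n$, Lipschitz with a constant independent of $k$, such that
\begin{equation}\label{e:point}
 \nabla_u\mathcal A_{c_{k+1}}(\tilde z_k(t),\psi_k(t),t)=\nabla_u\mathcal B_{c_{k+1}}(z_k(t),\psi_k(t),t)
 \quad\text{for a.e. }t.
\end{equation}
If $\mathcal I=\mathcal E=\mathcal M=\emptyset$ and $G_i,H_i,g_0,h_0$ are of class $C^1$, then in addition
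\begin{equation}\label{e:adj}
 \dot\psi_k=\nabla_x\mathcal A_{c_{k+1}}(\tilde z_k,\psi_k,t)-\nabla_x\mathcal B_{c_{k+1}}(z_k,\psi_k,t),\qquad
 \psi_k(T)=\nabla h_0(x_k(T))-\nabla g_0(\tilde x_k(T)).
\end{equation}
\end{lemma}

\begin{proof}
Write $c=c_{k+1}$. As in \cite[Lemma~2]{D}, strong convexity of $H_0$ gives
\[
 \Phi_c(z_{k+1})-\nu_k+\tfrac\mu2\|\tilde z_k-z_k\|_2^2\le Q_{k,c}(\tilde z_k)\le Q_{k,c}(z_k)=\Phi_c(z_k)
 \le\Phi_{c_k}(z_k)+C(c_{k+1}-c_k).
\]
The values $\Phi_{c_k}(z_k)$ are bounded. Hence $\sum\|\tilde z_k-z_k\|_2^2<\infty$, and the first claim follows because
$\{\alpha_k\}$ is bounded.

Write $Q_{k,c}(z)=\int_0^TL(x,\dot x,u,t)\,dt+\ell(x(T))$, with $L(\cdot,t)$ and $\ell$ finite and convex. The integral of
the directional derivative of $L$ along $\tilde z_k$, plus the directional derivative of $\ell$, is a continuous
sublinear functional on $L^1([0,T];\mathbb R^{2n+m})\times\mathbb R^n$. By optimality it is nonnegative on the subspace
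$\{(y,\dot y,w,y(T))\mid(y,w)\in X,\ y(0)=0\}$. By the Hahn--Banach theorem it dominates a linear functional that vanishes
on this subspace. Represent this functional by $(a,\psi_k,b)\in L^\infty$ and $e\in\mathbb R^n$. Domination means that
$(a,\psi_k,b)(t)\in\partial L$ a.e.\ and $e\in\partial\ell$. Vanishing means that $b=0$ and
$\psi_k(t)=-e-\int_t^Ta\,ds$.

A subgradient of $L$ assigns weights $\omega_i$ and $1-\omega_i$, with $\omega_i\in[0,1]$, to the two entries of the
maximum containing $\dot x^{(i)}$. Its $\dot x$-component gives $\psi_k^{(i)}=c(2\omega_i-1)\in[-c,c]$. With these weights
the equality $b=0$ is \eqref{e:point}, and in the smooth case the formula for $\psi_k$ is \eqref{e:adj}. Finally, $a$ is
bounded uniformly in $k$, since the subgradients of the data are bounded on $D\times[0,T]$.
\end{proof}

Fix such costates, put $\zeta_k=(x_k,u_k,\psi_k)$, and denote by $\Omega(t)$ the set of cluster points of
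$\{\zeta_k(t)\}$. By the lemma, $\nabla_u\mathcal H(\cdot,t)=0$ on $\Omega(t)$ for a.e.\ $t$, whatever the initial guess.

\section{Rough controls}\label{s:rough}

\begin{definition}
A control $u\in L^\infty([0,T];\mathbb R^m)$ is called \emph{rough} if for every $\chi\in C^1(\mathbb R^{1+m})$ the set
\[
 \{t\in[0,T]\mid\chi(t,u(t))=0,\ \nabla_u\chi(t,u(t))\ne0\}
\]
has measure zero.
\end{definition}

If $w$ is rough, $v$ is piecewise $C^1$ and $\varepsilon\ne0$, then $v+\varepsilon w$ is rough. So any piecewise smooth
guess can be made rough by an arbitrarily small perturbation of the following kind.

\begin{proposition}
Almost every path of a standard Brownian motion $W$ in $\mathbb R^m$ is rough.
\end{proposition}

\begin{proof}
Fix $t$, $e\in\mathbb Q^m$ and $i\ge1$. The event
\[
 |W(s)-W(t)-\sqrt r\,e|<\sqrt r/i\quad\text{for all }s\in[t+r,t+2r]
\]
has a positive probability that does not depend on $r$. By Blumenthal's zero--one law it occurs almost surely for
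infinitely many $r=2^{-j}$. By Fubini's theorem, almost every path has this property for a.e.\ $t$ and all $e$ and $i$.

Suppose that for such a path and some $\chi$ the set $E$ from the definition has positive measure. Take a density point
$t\in E$ with the above property, and $e$ with $\beta:=\langle\nabla_u\chi(t,W(t)),e\rangle\ne0$. For large $i$ and
arbitrarily small $r$ one gets $\chi(s,W(s))=\sqrt r(\beta+O(1/i)+o(1))\ne0$ on $[t+r,t+2r]$. This is impossible at a
density point.
\end{proof}

We shall use Whitney's extension theorem \cite{W} in the following form. Let $Z\subset\mathbb R^d$ be compact, and let
$P_y$, $y\in Z$, be polynomials of degree at most $r$. If $\partial^\beta(P_y-P_{y'})(y')=o(|y-y'|^{r-|\beta|})$ uniformly
on $Z$ for all $|\beta|\le r$, then some compactly supported $C^r$ function has the Taylor polynomial $P_y$ at every
$y\in Z$.

The \emph{tangent cone} to a set $S$ at $y$ consists of the limits of $(y_i-y)/r_i$ with $y_i\in S$ and $r_i\downarrow0$.

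\begin{lemma}\label{l:tangent}
Let $u$ be a rough Borel function and $S$ be a subset of its graph. The set of those $t$ for which $(t,u(t))\in S$ and the
tangent cone to $S$ at this point lies in a hyperplane other than $\{0\}\times\mathbb R^m$ has measure zero.
\end{lemma}

\begin{proof}
The closure $\overline S$ has the same tangent cones. For $y\in\overline S$ and $\mathbf n\in\mathbb R^{1+m}$ put
\[
 \beta_i(y,\mathbf n)=\sup\big\{|\langle\mathbf n,y'-y\rangle|/|y'-y|\ \big|\ y'\in\overline S,\ 0<|y'-y|<1/i\big\},
 \qquad\sup\emptyset=0.
\]
These functions are lower semicontinuous, and the tangent cone at $y$ is orthogonal to $\mathbf n$ if and only if
$\beta_i(y,\mathbf n)\to0$. Consider the pairs $(t,\mathbf n)$ such that $y=(t,u(t))\in\overline S$,
$\beta_i(y,\mathbf n)\to0$, and the $u$-component of $\mathbf n$ is nonzero. They form a Borel set. Its projection $E$ onto
the $t$-axis is therefore Lebesgue measurable and carries a measurable selection $\mathbf n(t)$
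\cite[Thms.~18.1 and 21.10]{Ke}.

Suppose that $E$ has positive measure. By the theorems of Lusin and Egorov it contains a compact set $E_1$ of positive
measure on which $u$ and $\mathbf n$ are continuous and $\beta_i\to0$ uniformly. Whitney's theorem with $r=1$, applied on
the graph of $u|_{E_1}$, gives $\chi\in C^1$ with $\chi(t,u(t))=0$ and $\nabla\chi(t,u(t))=\mathbf n(t)$ on $E_1$. This
contradicts roughness.
\end{proof}

\section{Convergence analysis}\label{s:conv}

\subsection{The Legendre--Clebsch condition}

By the \emph{index} of a point $\zeta\in\Omega(t)$ we mean the number of positive eigenvalues of
$\nabla^2_{uu}\mathcal H(\zeta,t)$. The Legendre--Clebsch condition says that the index is zero.

\begin{theorem}\label{th:main}
Let $u_0$ be rough. Then for every problem and every run satisfying Assumptions~\ref{a:data} and \ref{a:run} the
following holds for a.e.\ $t$. If $\psi_{k+1}(t)-\psi_k(t)\to0$ and all points of $\Omega(t)$ have the same index, then
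this index is zero. In particular, for a.e.\ $t$ at which $\zeta_k(t)$ converges, its limit satisfies
\[
 \nabla_u\mathcal H=0,\qquad\nabla^2_{uu}\mathcal H\preceq0.
\]
\end{theorem}

\begin{proof}
Choose Borel representatives of the controls. Let $\mathbb T\subset(0,T)$ be a set of full measure on which
$z_{k+1}-z_k\to0$ and, for all $k$, relations \eqref{e:step} and \eqref{e:point} hold, $z_k\in D$, and
$x_k,\tilde x_k,\psi_k$ are differentiable. For positive integers $N,l$ put
\[
 \mathbb T_{N,l}=\{s\in\mathbb T\mid|u_{k+1}(s)-u_k(s)|\le1/l\text{ for all }k\ge N\}.
\]
Fix $t\in\mathbb T$ such that $\psi_{k+1}(t)-\psi_k(t)\to0$ and all points of $\Omega(t)$ have the same index $j\ge1$. We
shall find $N,l$ such that $t\in\mathbb T_{N,l}$ and the tangent cone to the graph of $u_0|_{\mathbb T_{N,l}}$ at
$(t,u_0(t))$ lies in a hyperplane other than $\{0\}\times\mathbb R^m$. There are countably many pairs $(N,l)$, so the
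theorem will follow from Lemma~\ref{l:tangent}. The argument has four steps. Constants may depend on $t$, but not on $k$
or $s$.

\textbf{1. Linearisation.} Let $A_k$ and $B_k$ be the derivatives in $u$ of the left-hand and right-hand sides of
\eqref{e:point} at the time $t$. They are uniformly bounded symmetric matrices with
$\mu I\preceq A_k\preceq\Lambda I$ and $B_k\succeq\mu I$. Hence the eigenvalues
$\lambda_{k,1}\ge\dots\ge\lambda_{k,m}$ of $A_k^{-1}B_k$ are at least $\mu/\Lambda$. By Assumption~\ref{a:run} the matrix
\[
 M_k=(1+\alpha_k)A_k^{-1}B_k-\alpha_kI
\]
has positive eigenvalues $\theta_{k,i}=(1+\alpha_k)\lambda_{k,i}-\alpha_k$.

For $s\in\mathbb T$ write $\tau=s-t$ and $\xi_k=\xi_k(s)=u_k(s)-u_k(t)$. Subtract the equations \eqref{e:point} at $s$ and
at $t$. The functions $x_k,\tilde x_k,\psi_k$ are uniformly Lipschitz and $\nabla_{uu}^2\mathcal A_{c_{k+1}}\succeq\mu I$, so
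the mean value formula gives $|\tilde u_k(s)-\tilde u_k(t)|\le C(|\xi_k|+|\tau|)$. The derivatives of
$\nabla_u\mathcal A_c$ and $\nabla_u\mathcal B_c$ are uniformly continuous on compact sets, uniformly in $c\le c_*$.
Therefore Taylor's formula and \eqref{e:step} yield
\begin{equation}\label{e:lin}
 \xi_{k+1}=M_k\xi_k+b_k(s)+o(|\xi_k|+|\tau|)\quad\text{uniformly in }k.
\end{equation}
Here $b_k(s)$ is a linear function, with bounded coefficients, of $\tau$ and of the increments of
$x_k,\tilde x_k,\psi_k$ between $t$ and $s$. Thus $|b_k(s)|\le C|\tau|$, and $b_k$ is differentiable at $s=t$.

\textbf{2. Quadratic forms.} By the choice of $t$ one has $A_{k+1}-A_k\to0$ and $B_{k+1}-B_k\to0$. Every cluster point
$(A,B)$ of these matrices satisfies $B-A=\nabla_{uu}^2\mathcal H(\zeta,t)$ for some $\zeta\in\Omega(t)$. By Sylvester's law
of inertia, $A^{-1}B$ has exactly $j$ eigenvalues greater than $1$. Hence $\liminf\lambda_{k,j}>1$, and
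$\limsup\lambda_{k,j+1}\le1$ if $j<m$. Choose $\gamma>1$ and $d>0$ such that, for large $k$, one has
$\lambda_{k,1}>\gamma$ and $|\lambda_{k,i}-\gamma|\ge d$ for all $i$. Put
\[
 q_k(\xi)=\langle(B_k-\gamma A_k)\xi,\xi\rangle,\qquad\gamma_k=(1+\alpha_k)\gamma-\alpha_k\ge\gamma.
\]
Let $y_i$ be the coordinates of $\xi$ in an $A_k$-orthonormal eigenbasis of $A_k^{-1}B_k$. Then
$q_k(\xi)=\sum(\lambda_{k,i}-\gamma)y_i^2$, and for large $k$
\[
 q_k(M_k\xi)-\gamma_k^2q_k(\xi)=(1+\alpha_k)\sum_i(\lambda_{k,i}-\gamma)^2(\theta_{k,i}+\gamma_k)y_i^2\ge d^2\mu|\xi|^2.
\]
Since $q_{k+1}-q_k\to0$, there are $\eta>0$ and $N_0$ such that for $k\ge N_0$ one has $\lambda_{k,1}>\gamma$ and
\begin{equation}\label{e:form}
 q_{k+1}(M_k\xi)\ge\gamma_k^2q_k(\xi)+2\eta|\xi|^2\quad\text{for all }\xi\in\mathbb R^m.
\end{equation}
By Young's inequality, $q_{k+1}(M_k\xi+e)\ge q_{k+1}(M_k\xi)-\frac\eta2|\xi|^2-C|e|^2$. Together with \eqref{e:lin}, this
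gives $\delta,C_1>0$ such that
\begin{equation}\label{e:cone}
 q_{k+1}(\xi_{k+1})\ge\gamma_k^2q_k(\xi_k)+\eta|\xi_k|^2-C_1\tau^2
 \quad\text{if }k\ge N_0,\ |\xi_k|\le\delta,\ |\tau|\le\delta.
\end{equation}

\textbf{3. An upper bound for the forms.} Choose $l\ge4/\delta$ and then $N\ge N_0$ so large that $t\in\mathbb T_{N,l}$
and, for $k\ge N$,
\begin{equation}\label{e:exit}
 |\xi|\le\delta<|\xi'|,\quad|\xi'-\xi|\le2/l\quad\Longrightarrow\quad q_{k+1}(\xi')<q_k(\xi)+\eta|\xi|^2.
\end{equation}
This is possible because such $\xi$ satisfy $|\xi|\ge\delta/2$, while $q_{k+1}(\xi')-q_k(\xi)$ is uniformly small for
large $l$ and $k$. Put $C_2=C_1/(\gamma^2-1)$. We claim that
\begin{equation}\label{e:upper}
 q_k(\xi_k)\le C_2\tau^2\quad\text{if }s\in\mathbb T_{N,l},\ k\ge N,\ |\xi_k|\le\delta,\ |\tau|\le\delta.
\end{equation}
Suppose that this fails, and let $\kappa$ bound the norms of the forms $q_k$. Then \eqref{e:cone} gives
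\[
 q_{k+1}(\xi_{k+1})\ge q_k(\xi_k)+\eta|\xi_k|^2\ge(1+\eta/\kappa)\,q_k(\xi_k)>C_2\tau^2.
\]
As $s,t\in\mathbb T_{N,l}$, one has $|\xi_{k+1}-\xi_k|\le2/l$, so $|\xi_{k+1}|\le\delta$ by \eqref{e:exit}. The argument can
therefore be repeated indefinitely. It shows that $q_i(\xi_i)\to\infty$ while $|\xi_i|\le\delta$, which is absurd.

\textbf{4. The tangent cone.} For $v=(v^0,v')\in\mathbb R\times\mathbb R^m$ define linear maps $\Theta_k$ by
\[
 \Theta_0v=v',\qquad\Theta_{k+1}v=M_k\Theta_kv+v^0\,\dot b_k(t).
\]
Put $\Pi_N=1$ and $\Pi_{k+1}=\gamma_k\Pi_k$, and consider the linear subspace $V=\{v\mid\Theta_kv/\Pi_k\to0\}$.

Let $v=\lim(s_i-t,\xi_0(s_i))/r_i$ with $s_i\in\mathbb T_{N,l}$ and $r_i\downarrow0$. Induction in \eqref{e:lin} shows that
$\xi_k(s_i)/r_i\to\Theta_kv$ for each $k$. Dividing \eqref{e:cone} and \eqref{e:upper} by $r_i^2$ and passing to the limit,
we find that both inequalities hold for all $k\ge N$ with $\Theta_kv$ and $v^0$ in place of $\xi_k$ and $\tau$. Divide the
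first by $\Pi_{k+1}^2$, sum over $k$, and use the second:
\[
 \eta\sum_{k\ge N}\frac{|\Theta_kv|^2}{\Pi_{k+1}^2}\le
 C_2(v^0)^2-q_N(\Theta_Nv)+C_1(v^0)^2\sum_{k\ge N}\Pi_{k+1}^{-2}<\infty.
\]
As $\{\gamma_k\}$ is bounded, $v\in V$. So the tangent cone is contained in $V$.

The matrices $M_k$ are invertible and $q_N$ takes a positive value. Hence there is $w=(0,w')$ with $q_N(\Theta_Nw)>0$. By
\eqref{e:form}, $q_k(\Theta_kw)\ge\Pi_k^2q_N(\Theta_Nw)$, so $w\notin V$. A hyperplane that contains $V$ and does not
contain $w$ is the required one.
\end{proof}

For smooth free-endpoint problems the hypothesis on the costates is automatic, and the theorem applies to the limit
points considered in \cite{D}.

\begin{corollary}
Let Assumptions~\ref{a:data} and \ref{a:run} hold, $\mathcal I=\mathcal E=\mathcal M=\emptyset$, the functions
$G_i,H_i,g_0,h_0$ be of class $C^1$, and $u_0$ be rough. Let $z_*$ be a limit point of $\{z_k\}$ in $W^{1,1}\times L^1$, and
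let $\psi_*$ solve $\dot\psi_*=-\nabla_x\mathcal H(z_*,\psi_*,t)$, $\psi_*(T)=-\nabla f_0(x_*(T))$. Then $(z_*,\psi_*)$
satisfies the Legendre--Clebsch condition a.e.\ in each of the following cases:
\begin{enumerate}
\item $z_k\to z_*$ almost everywhere;
\item $m=1$ and $z_k\to z_*$ in $W^{1,1}\times L^1$;
\item for a.e.\ $t$ the rank of $\nabla_{uu}^2\mathcal H(\cdot,t)$ is constant on $\Omega(t)$, for instance because this
matrix is nonsingular there.
\end{enumerate}
\end{corollary}

\begin{proof}
Equation \eqref{e:adj} is linear in $\psi_k$, and its coefficients and terminal value are continuous functions of
$z_k,\tilde z_k,c_{k+1},t$. The differences $z_{k+1}-z_k$ and $\tilde z_k-z_k$ tend to zero boundedly a.e., and their
$x$-components, being uniformly Lipschitz, do so uniformly. Gronwall's inequality gives
$\|\psi_{k+1}-\psi_k\|_\infty\to0$. In the same way, $\psi_k\to\psi_*$ uniformly along any subsequence on which
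$z_k\to z_*$ a.e. Thus for a.e.\ $t$ the set $\Omega(t)$ contains $(z_*(t),\psi_*(t))$. It is connected, being the cluster
set of a bounded sequence whose steps tend to zero.

It remains to see that the index is constant on $\Omega(t)$. In the first case $\Omega(t)$ is a point. In the second it is
a point or a segment parallel to the $u$-axis, and on such a segment $\nabla_u\mathcal H=0$ implies
$\nabla^2_{uu}\mathcal H=0$. In the third case the index is locally constant on a connected set.
\end{proof}

\subsection{Necessity of roughness}

\begin{theorem}\label{th:converse}
Let $u_0\in L^\infty([0,T];\mathbb R^m)$ be not rough. Then there is a problem satisfying Assumption~\ref{a:data} for which
the run without line search from the feasible point $(0,u_0)$ satisfies Assumption~\ref{a:run} and has the following
property. On a set of times of positive measure, $\zeta_k(t)$ does not depend on $k$ and violates the Legendre--Clebsch
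condition.
\end{theorem}

\begin{proof}
By Lusin's theorem there are $\chi\in C^1$ and a compact set $E$ of positive measure such that the graph $Z$ of $u_0|_E$ is
compact, and $\chi=0$, $\nabla_u\chi\ne0$ on $Z$. Then $\langle\nabla\chi(y),y'-y\rangle=o(|y'-y|)$ uniformly on $Z$. Hence
the polynomials $P_y=-\frac12\langle\nabla\chi(y),\cdot-y\rangle^2$ satisfy Whitney's conditions with $r=2$. We obtain a
compactly supported $C^2$ function $F_0(u,t)$ with
\[
 \nabla_uF_0=0,\qquad\nabla_{uu}^2F_0=-\nabla_u\chi\,\nabla_u\chi^{\top}\quad\text{on }Z.
\]
Take $n=1$, $G_1=H_1=g_0=h_0=0$, $x^0=0$, and no state or terminal constraints. Put $H_0=\frac\beta2|z|^2$ and
$G_0=F_0+H_0$, where $\beta>\max\|\nabla^2F_0\|$. Then $x_k=0$, $\psi_k=0$, $c_k=c_0$, and $u_{k+1}(t)$ is the unique
solution of
\[
 u+\beta^{-1}\nabla_uF_0(u,t)=u_k(t).
\]
If $(u_{k+1}(t),t)$ lies outside the support of $F_0$, then $u_{k+1}(t)=u_k(t)$. So the run is bounded. On $E$ one has
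$u_k=u_0$, while $\nabla_{uu}^2\mathcal H=\nabla_u\chi\nabla_u\chi^\top$ has a positive eigenvalue.
\end{proof}

\begin{remark}
The other classical necessary conditions cannot be enforced by any fixed $u_0$. If in the last proof $F_0$ is replaced by a
negative bump supported away from the range of $u_0$, then $u_k\equiv u_0$ and the Weierstrass maximum condition fails. If
$\dot x=u^{(1)}$, $F_0=0$, $z_0$ is feasible and $f_0(x)=\cos(x-x_0(T))$, then $z_k\equiv z_0$ and the second variation takes
negative values. Regularity of the data in time is also essential, as the integrand
$F_0=\cos(u^{(1)}-u_0^{(1)}(t))$ shows.
\end{remark}

\section{Controls of constant magnitude}\label{s:sphere}

A linear function on a sphere of positive dimension has no local maxima other than global ones. This suggests that
irregular initial controls should give much more for the problem
\[
 \text{minimise}\ J(u)=\int_0^Tg(x,t)\,dt+g_0(x(T)),\qquad\dot x=A(t)x+B(t)u,\quad x(0)=x^0,\quad|u(t)|=1.
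 \tag{$\mathcal S$}
\]
Here $m\ge2$, $A$ is bounded and measurable, $B$ is Lipschitz, and $g,g_0$ are continuous and convex in $x$. Let $J_*$ be
the minimum of $J$ over the relaxed controls $|u(t)|\le1$. Feasible controls with $J(u_k)\to J_*$ form a globally minimising
sequence for $(\mathcal S)$.

\subsection{The iteration and a two-point inequality}

As \cite{D} allows, we put the dynamics and the convex constraint $|u|\le1$ into $X_0$, penalise the DC constraint
$1-|u|^2\le0$, and use no line search. The cost is convex and is not linearised. On $X_0$ the subproblem then has
\[
 Q_{k,c}=J+c\,\Gamma_k,\qquad\Gamma_k(u)=\int_0^T\big(1+|u_k|^2-2\langle u_k,u\rangle\big)\,dt.
\]
Every subgradient of $J$ in $L^2$ has the form $\sigma=B^\top\lambda$, where
$-\dot\lambda\in A^\top\lambda+\partial_xg(x,t)$ and $\lambda(T)\in\partial g_0(x(T))$. Hence there is $K>0$ that bounds the
uniform norms and the Lipschitz constants of all subgradients at relaxed controls. \emph{In this section $u_0$ is feasible
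and $c:=c_0\ge K\max\{2,\sqrt{T/\varepsilon_\varphi}\}$.}

\begin{lemma}\label{l:iter}
For all $k$ one has $c_k=c$, and there is $\sigma_k\in\partial J(u_{k+1})$ such that, with $p_k=\sigma_k/(2c)$,
\begin{equation}\label{e:sph}
 u_{k+1}=\frac{u_k-p_k}{|u_k-p_k|},\qquad J(u_{k+1})+c\|u_{k+1}-u_k\|_2^2\le J(u_k).
\end{equation}
\end{lemma}

\begin{proof}
Let $|u_k|=1$ and $c_k=c$. The subproblem has a solution $\tilde u$ by weak compactness. For some
$\sigma_k\in\partial J(\tilde u)$ the vector $\tilde u(t)$ maximises $\langle u_k(t)-p_k(t),\cdot\rangle$ on the unit ball for
a.e.\ $t$. Since $|p_k|\le1/4$, it is given by the first formula, and $|\tilde u-u_k|\le2|p_k|\le K/c$. Therefore
$\Gamma_k(\tilde u)=\|\tilde u-u_k\|_2^2\le\varepsilon_\varphi$, and the penalty parameter is kept. The second relation is
$Q_{k,c}(\tilde u)\le Q_{k,c}(u_k)$.
\end{proof}

For $|v|=1$ and $|p|\le1/4$ put
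\[
 r=|v-p|,\qquad w=(v-p)/r,\qquad d=|w-v|,\qquad a=\langle p,w\rangle-d^2/2.
\]
Note that $d\le1/2$ and $|a|\le1/2$. Primes will denote the same quantities for another pair $(v',p')$.

\begin{lemma}\label{l:two}
There is an absolute constant $C_0$ such that $|v-v'|\le e^{-(a+a')/2}|w-w'|+C_0|p-p'|$.
\end{lemma}

\begin{proof}
The first term on the right is Lipschitz in $p'$ with an absolute constant, so we may assume that $p'=p$ and $v\ne v'$. The
vectors $w_\pm=w\pm w'$ are orthogonal, $|w_+|^2+|w_-|^2=4$, and
\[
 v-v'=\bar r\,w_-+\tfrac12(r-r')\,w_+,\qquad\bar r=\tfrac12(r+r').
\]
Put $\omega=(v-v')/|v-v'|$ and $\beta=\bar r|w_-|/|v-v'|$. The decomposition gives $\langle\omega,w_-\rangle=\beta|w_-|$ and
$\langle\omega,w_+\rangle^2=(1-\beta^2)|w_+|^2$. Since $\omega$ is orthogonal to $v+v'$ and parallel to $v-v'$,
\begin{align*}
 4(1-\beta^2)&=\langle\omega,w_+\rangle^2+|w_--\langle\omega,w_-\rangle\omega|^2\\
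 &\le|w_+-(v+v')|^2+|w_--(v-v')|^2=2d^2+2d'^2.
\end{align*}
With $y=(d^2+d'^2)/2\le1/4$ we get $\beta\ge\sqrt{1-y}\ge e^{-y}$. Next, $r=\langle v-p,w\rangle=1-d^2-a$, and so
$\bar r\le e^{\bar r-1}=e^{-y-(a+a')/2}$. Consequently $|v-v'|=\bar r|w_-|/\beta\le e^{-(a+a')/2}|w_-|$.
\end{proof}

Put $a_k=\langle p_k,u_{k+1}\rangle-\frac12|u_{k+1}-u_k|^2$. The Lipschitz constant of $p_k$ is at most $1/4$. Hence for
all $s,t$ in a set of full measure and all $k$,
\begin{equation}\label{e:two}
 |u_k(s)-u_k(t)|\le e^{-(a_k(s)+a_k(t))/2}\,|u_{k+1}(s)-u_{k+1}(t)|+\tfrac14C_0|s-t|.
\end{equation}

\subsection{Convergence to the global infimum}

\begin{theorem}\label{th:global}
For a control $u_0$ with $|u_0(t)|=1$ the following statements are equivalent:
\begin{enumerate}
\item $u_0$ is not Lipschitz on any set of positive measure;
\item for every problem $(\mathcal S)$ with $g,g_0$ differentiable in $x$, if the trajectories $x_k$ converge uniformly, then
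$J(u_k)\to J_*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume the first statement. Let $E_{N,l}$ be the set of times at which $a_k\ge1/l$ for all $k\ge N$. For $s,t\in E_{N,l}$,
iterate \eqref{e:two} from $k=N$ to infinity. Since $|u_k(s)-u_k(t)|\le2$, this gives
\[
 |u_N(s)-u_N(t)|\le\frac{C_0|s-t|}{4(1-e^{-1/l})}.
\]
Applying \eqref{e:two} for $k<N$, we see that $u_0$ is Lipschitz on $E_{N,l}$. So all these sets are null, that is,
$\liminf a_k(t)\le0$ a.e.

If the trajectories converge, then $p_k$ converges uniformly to some $p_*$, by the formula for the gradient of $J$. By
\eqref{e:sph}, $u_{k+1}-u_k\to0$ a.e. The component of $p_k$ orthogonal to $u_{k+1}$ equals that of $u_k-u_{k+1}$, and
therefore $|\langle p_k,u_{k+1}\rangle|\to|p_*|$ a.e. The increments of $\langle p_k,u_{k+1}\rangle$ tend to zero, so this
sequence converges to $|p_*|$ or to $-|p_*|$. It has the same limit as $a_k$, which must then be $-|p_*|$. By convexity and
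dominated convergence,
\[
 0\le J(u_{k+1})-J_*\le2c\int_0^T\big(|p_k|+\langle p_k,u_{k+1}\rangle\big)\,dt\to0.
\]

Conversely, let $u_0$ be Lipschitz on a set $E$ of measure $|E|>0$, and let $b$ be a Lipschitz extension of $u_0|_E$.
Consider $\dot x=\langle b(t),u\rangle$ with the cost $x(T)$, for which $p_k=b/(2c)$. The maximum property of $u_{k+1}(t)$
shows that $\langle b(t),u_k(t)\rangle$ is nonincreasing in $k$, so the trajectories converge. But $u_k=b$ on $E$ for all $k$,
whence $J(u_k)\ge J_*+2|E|$.
\end{proof}

\begin{remark}\label{r:fast}
Let $J_\infty=\lim J(u_k)$. By \eqref{e:sph} and the Cauchy--Schwarz inequality,
\[
 \sum_{2^j\le k<2^{j+1}}\|u_{k+1}-u_k\|_2\le\big(2^j(J(u_{2^j})-J_\infty)/c\big)^{1/2}.
\]
So if $J(u_k)-J_\infty=O(k^{-1}\log^{-3}k)$, then the controls converge in $L^2$. For a differentiable cost and $u_0$ as in
Theorem~\ref{th:global}, the cost can thus converge this fast only to the global minimum.
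\end{remark}

\subsection{Rate of convergence}

The last result assumes neither differentiability nor convergence. For $0<h<T$ put
\[
 \rho_u(h)=\essinf_{0\le t\le T-h}|u(t+h)-u(t)|.
\]
We compare the iterates with the zero control, which is relaxed but not feasible.

\begin{theorem}\label{th:rate}
For every problem $(\mathcal S)$ and all $h$ and $N\ge1$ with $C_0he^{N/2}\le\rho_{u_0}(h)$ one has
\[
 J(u_N)-J(0)\le\frac{J(u_0)-J(0)+2cT\log\big(4/\rho_{u_0}(h)\big)}{N+1}+ch.
\]
\end{theorem}

\begin{proof}
Put $\rho=\rho_{u_0}(h)\le2$ and $S=\sum_{k<N}a_k$. Iterate \eqref{e:two} with $s=t+h$. Since $|a_k|\le1/2$ and
$\sum_{k<N}e^{k/2}\le2e^{N/2}$, for a.e.\ $t\le T-h$ we obtain
\[
 \rho\le2e^{-(S(t)+S(t+h))/2}+\tfrac12C_0he^{N/2}.
\]
The last term is at most $\rho/2$, so $S(t)+S(t+h)\le2\log(4/\rho)$. Integrating, and using $|S|\le N/2$ on the two end
intervals of length $h$, we get
\[
 2\int_0^TS\,dt\le2T\log(4/\rho)+hN.
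\]
On the other hand, the inclusion $\sigma_k\in\partial J(u_{k+1})$ and \eqref{e:sph} give
\[
 2c\int_0^Ta_k\,dt=\int_0^T\langle\sigma_k,u_{k+1}\rangle\,dt-c\|u_{k+1}-u_k\|_2^2
 \ge\big(J(u_{k+1})-J(0)\big)-\big(J(u_k)-J(u_{k+1})\big).
\]
Sum over $k<N$ and use the monotonicity of $J(u_k)$:
\[
 2c\int_0^TS\,dt\ge(N+1)\big(J(u_N)-J(0)\big)-\big(J(u_0)-J(0)\big).
\]
The two bounds on $\int S$ give the result.
\end{proof}

Let $b_i(y)=\lfloor2^iy\rfloor\bmod2$ be the $i$-th binary digit of $y$, and define
\[
 u^\sharp(t)=(\cos\vartheta(t),\sin\vartheta(t),0,\dots,0),\qquad\vartheta(t)=\sum_{j\ge1}2^{-j}\,b_{2^j}(t/T).
\]

\begin{corollary}\label{c:rate}
Let $J(0)=J_*$, as is the case when $x^0=0$ and the functions $g(\cdot,t)$, $g_0$ are minimal at the origin.
\begin{enumerate}
\item If $u_0=u^\sharp$, then $0\le J(u_k)-J_*\le\big(2cT\log k+O(1)\big)/k$.
\item One has $J(u_k)\to J_*$ for all $u_0$ in a dense $G_\delta$ subset of the feasible controls with the $L^\infty$
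metric. This subset does not depend on the problem.
\end{enumerate}
\end{corollary}

\begin{proof}
A shift by $h_j=T2^{-2^j}$ flips the digit $b_{2^j}$ and preserves all later digits. So $\vartheta\in[0,1]$ changes by an odd
multiple of $2^{-j}$, and $\rho_{u^\sharp}(h_j)\ge2^{-j-1}$. If $N\le2^j<2N$, then $h_j\le T2^{-N}$ and
$\rho_{u^\sharp}(h_j)\ge1/(4N)$. As $\sqrt e<2$, Theorem~\ref{th:rate} applies for all large $N$ and proves the first claim.

Let $O_i$ be the set of feasible $u$ such that $\rho_u(h)>h^{1/i}$ for some $h<1/i$. It is open. To see that it is dense, take
a feasible $u$, $\varepsilon\in(0,1)$ and $h<\min\{T,1/i,\varepsilon^i\}$. Put $v=u$ on $[0,h)$ and continue over successive
intervals of length $h$. Set $v(t)=u(t)$ if $|u(t)-v(t-h)|\ge\varepsilon$, and otherwise let $v(t)$ be a measurably chosen unit
vector at distance $\varepsilon$ from $v(t-h)$. Then $\|v-u\|_\infty\le2\varepsilon$ and $\rho_v(h)\ge\varepsilon$, so $v\in O_i$.

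By Baire's theorem $\bigcap O_i$ is dense. For $u_0$ in this set take the corresponding $h_i$ and
$N_i=\lfloor\log(1/h_i)\rfloor$. Theorem~\ref{th:rate} applies for large $i$, and its right-hand side tends to zero. It remains
to recall that $J(u_k)$ is monotone.
\end{proof}

\begin{remark}
Consider the vector Bolza problem: minimise $\int_0^T|x|^2dt$ subject to $\dot x=u$, $x(0)=0$, $|u|=1$. Its infimum $J_*=0$ is
not attained. A constant $u_0$ is a fixed point of the method and has the \emph{largest} possible cost $T^3/3$. From
$u^\sharp$, or from a generic control, the method produces a globally minimising sequence. That sequence has no limit point in
$L^1$, since such a point would be optimal, so \cite[Thm.~4]{D} says nothing about it. The rate in Corollary~\ref{c:rate} is
sharp up to logarithmic factors. Indeed, by Remark~\ref{r:fast} no feasible initial control gives
$J(u_k)=O(k^{-1}\log^{-3}k)$ in this problem.
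\end{remark}

\section{Conclusions}

The irregularity of the initial control determines which optimality conditions the exact penalty DCA can guarantee. Rough
controls, and only they, enforce the Legendre--Clebsch condition for all problems of the class considered. For linear systems
with controls of constant magnitude, nowhere Lipschitz controls play the same role for global optimality, and a quantitative
measure of irregularity gives a nearly sharp rate.

The results concern exact iterations in function space. Theorem~\ref{th:main} does not cover control constraints, data that
are nonsmooth in the control, or long line search steps, and therefore does not apply to the train problem of
\cite[Sect.~7]{D}. We do not know whether convergence of the trajectories can be dropped from Theorem~\ref{th:global} for
quadratic costs with $J(0)>J_*$.

\begin{thebibliography}{99}
\bibitem{CB} L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal
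transport. \emph{Adv. Neural Inf. Process. Syst.}, 31, 2018.
\bibitem{D} M.V. Dolgopolik. An adaptive exact penalty method for nonsmooth optimal control problems with nonsmooth nonconvex
state and control constraints. arXiv:2302.09343.
\bibitem{GS} P. Gassiat and F. Suciu. A gradient flow on control space with rough initial condition. arXiv:2407.11817.
\bibitem{HMNW} D. Hilhorst, H. Matano, T.N. Nguyen, and H. Weber. On the large time behavior of the solutions of a nonlocal
ordinary differential equation with mass conservation. \emph{J. Dynam. Differential Equations}, 28:707--731, 2016.
\bibitem{Ke} A.S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.
\bibitem{KW} K. Khamaru and M.J. Wainwright. Convergence guarantees for a class of non-convex and non-smooth optimization
problems. arXiv:1804.09629.
\bibitem{KK} P.D. Khanh, V.V.H. Khoa, B.S. Mordukhovich, D.B. Tran, and N.V. Vo. Inexact DC algorithms in Hilbert spaces with
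applications to PDE-constrained optimization. arXiv:2601.06622.
\bibitem{Lee} J.D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M.I. Jordan, and B. Recht. First-order methods almost always
avoid saddle points. arXiv:1710.07406.
\bibitem{Lew} J. Lewowicz. Lyapunov functions and topological stability. \emph{J. Differential Equations}, 38:192--209, 1980.
\bibitem{MMS} S.A. Marvel, R.E. Mirollo, and S.H. Strogatz. Identical phase oscillators with global sinusoidal coupling evolve by
M\"obius group action. \emph{Chaos}, 19:043104, 2009.
\bibitem{MB} A.-A. Mu\c{s}at and N. Boumal. Gradient descent avoids strict saddles with a simple line-search method too.
arXiv:2507.13804.
\bibitem{NW} C. Natemeyer and D. Wachsmuth. A proximal gradient method for control problems with nonsmooth and nonconvex control
cost. arXiv:2007.11426.
\bibitem{PP} I. Panageas and G. Piliouras. Gradient descent only converges to minimizers: non-isolated critical points and
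invariant regions. arXiv:1605.00405.
\bibitem{Sc} A. Scagliotti. A gradient flow equation for optimal control problems with end-point cost. arXiv:2107.00556.
\bibitem{W} H. Whitney. Analytic extensions of differentiable functions defined in closed sets. \emph{Trans. Amer. Math. Soc.},
36:63--89, 1934.
\end{thebibliography}

\end{document}
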